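# Covering Bounds for Partial Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Haussler's lemma covers a binary class of VC dimension $d$, up to error $\varepsilon$, by $(C/\varepsilon)^d$ functions. It does not apply to partial classes, whose members may be undefined on some inputs, as happens in margin-based and real-valued learning. Alon, Hanneke, Moran and Waknine recently asked whether such classes can always be covered by $(C/\varepsilon)^{d\log(1/\varepsilon)}$ functions, with $C$ universal. We answer this question affirmatively and show that the exponent can be lowered to $(\frac12+o(1))\,d\log_2(1/\varepsilon)$. We then determine the cost of undefined labels. If each concept is undefined with probability at most $\beta$, the worst-case logarithm of the covering number has order $d\log(1/\varepsilon)+d\log^2(2+\beta/\varepsilon)$. As consequences, we halve the exponent of the standard disambiguation bound and obtain matching entropy bounds for real-valued classes at the exact scale of their fat-shattering dimension. The upper bounds come from fractional covers, whose mass we control through a weighted count of shattered sets at many scales.

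## 1 Introduction

Covering numbers are a basic tool for turning the combinatorial dimension of a class into a generalization guarantee. Let $\mu$ be a probability distribution on a finite set $X$. A *partial concept* is a map $h:X\to\{0,1,\star\}$, where $\star$ means that no label is prescribed. The error of a classifier $g:X\to\{0,1\}$ on $h$ is

$$\mathrm{err}(g,h):=\mu\{x: h(x)=1-g(x)\}.\tag{1}$$

The covering number $N(\mathcal H,\varepsilon)$ of a class $\mathcal H$ is the smallest size of a set of classifiers containing, for each $h\in\mathcal H$, some $g$ with $\mathrm{err}(g,h)\le\varepsilon$. Throughout, $\log$ is the binary logarithm, and $C,c$ denote positive universal constants that may change between statements.

For *total* classes, in which $\star$ never occurs, Haussler [6] sharpened a bound of Dudley [5] to

$$N(\mathcal H,\varepsilon)\le(C/\varepsilon)^d,\tag{2}$$

where $d$ is the VC dimension. Partial classes behave differently. Alon, Hanneke, Holzman and Moran [1] studied *disambiguations*, which are sets of classifiers containing an extension of every concept. On $n$ points, their halving argument makes about $d\log n$ corrections, each described by $\log n$ bits. Building on [3], they also showed that disambiguations may need superpolynomial size when $d=1$.

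More recently, Alon, Hanneke, Moran and Waknine [2, Theorem 2.4] obtained a covering bound for partial classes that is independent of $n$, and used it to cover real-valued classes. They asked [2, Section 2.2.1] whether their upper bound can be improved to

$$N(\mathcal H,\varepsilon)\le(C/\varepsilon)^{d\log(1/\varepsilon)},\tag{3}$$

so that, as in (2), only a universal constant accompanies $1/\varepsilon$ in the base.

Even (3) leaves a gap between the total and partial settings. It treats a concept with a few missing labels like one that is almost nowhere defined, although the undefined region created by a small margin is itself small.

**Contributions.** We settle the question and close this gap up to constant factors.

- We prove (3), and we do so with asymptotically half the requested exponent (Theorem 3.4).
- For concepts that are undefined with probability at most $\beta$, we prove that
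$$\log N(\mathcal H,\varepsilon)\le(1+o(1))\,d\left[\log\frac1\varepsilon+\frac12\log^2\Big(2+\frac\beta\varepsilon\Big)\right]$$
as $\varepsilon\to0$, uniformly in $d$ and $\beta$ (Theorem 3.5).
- We derive bounds for exact disambiguation and for real-valued classes (Section 4).
- We show that the bound in terms of $\beta$ is tight up to a universal factor for all $d$, all $\beta$ and all small $\varepsilon$ (Theorem 5.1).

Complete proofs are in the appendix.

## 2 Technical Background

We use three notions: shattering, fractional covers, and a generating function of the shattered sets.

**Shattering.** A class $\mathcal H\subseteq\{0,1,\star\}^X$ shatters $S\subseteq X$ if every element of $\{0,1\}^S$ is the restriction of some $h\in\mathcal H$. We write $\mathrm{sh}(\mathcal H)$ for the family of shattered sets. It is closed under taking subsets, and it contains $\emptyset$ exactly when $\mathcal H$ is nonempty. The VC dimension is the largest size of a shattered set. For $b\in\{0,1\}$, let $\mathcal H_{x,b}:=\{h\in\mathcal H:h(x)=b\}$.

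**Fractional covers.** A fractional $\varepsilon$-cover is a weighting $w:\{0,1\}^X\to[0,\infty)$ such that

$$\forall h\in\mathcal H,\qquad\sum_{g:\ \mathrm{err}(g,h)\le\varepsilon}w(g)\ge1.\tag{4}$$

The least total mass of such a weighting is denoted $N^*(\mathcal H,\varepsilon)$. For total classes, the triangle inequality converts a fractional cover into a cover of twice the radius. The error (1) satisfies no triangle inequality, so we need a separate rounding argument (Appendix B.2).

**Shattering polynomial.** For a scale $s>0$, we set

$$Z_{\mathcal H}(s):=\sum_{S\in\mathrm{sh}(\mathcal H)}\ \prod_{x\in S}s\,\mu(x).\tag{5}$$

Counting shattered sets goes back to Pajor [13]. It underlies the entropy bound of Mendelson and Vershynin [10] and the halving argument of [1], which we build on. For total classes, the recent preprint [14] obtains a bound like (2), with exponent $3d$, from a weighted potential.

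## 3 Main Theoretical Results

We fix the setting in Section 3.1 and state the two upper bounds in Sections 3.2 and 3.3.

### 3.1 Mathematical setup

**Undefined mass.** Besides the VC dimension, our bounds involve one parameter of the class.

**Definition 3.1.** The *undefined mass* of $\mathcal H$ is $\max_{h\in\mathcal H}\mu\{x:h(x)=\star\}$. We write $\mathcal N(d,\varepsilon,\beta)$ for the supremum of $N(\mathcal H,\varepsilon)$ over all finite probability spaces and all classes of VC dimension at most $d$ and undefined mass at most $\beta$.

**Example 3.2 (The two extremes).** The case $\beta=0$ is the setting of (2). The case $\beta=1$ places no restriction on the class and is the setting of (3).

**Example 3.3 (Margins).** Given $f:X\to[0,1]$ and $\gamma>0$, label a pair $(x,y)$ by $1$ if $f(x)\ge y+\gamma$, by $0$ if $f(x)\le y-\gamma$, and by $\star$ otherwise. If $y$ is uniform on $[0,1]$, the label is undefined with probability at most $2\gamma$.

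**Assumptions.** In Sections 3 to 5, $d\ge1$ is an integer, $0<\varepsilon\le1/2$ and $0\le\beta\le1$.

### 3.2 Covering bounds for arbitrary partial classes

Our first result answers the question of [2].

**Theorem 3.4.** *Every partial class $\mathcal H$ of VC dimension at most $d$ satisfies*

$$\log N(\mathcal H,\varepsilon)\le\frac d2\,\log^2\!\left(\frac{C\log(2/\varepsilon)}{\varepsilon}\right).$$

*In particular, for every $\kappa>1/2$ there is a constant $C_\kappa$, depending only on $\kappa$, such that*

$$N(\mathcal H,\varepsilon)\le(C_\kappa/\varepsilon)^{\kappa\,d\log(1/\varepsilon)}.$$

Taking $\kappa=1$ gives (3). Taking $\kappa=\ln2$ gives (3) with the natural logarithm in the exponent.

*Proof (sketch).* Fix a classifier $g$. A concept on which $g$ has error above $\varepsilon$ belongs to $\mathcal H_{x,1-g(x)}$ for a set of points $x$ of measure above $\varepsilon$. Hence

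$$N^*(\mathcal H,\varepsilon)\le1+\frac1\varepsilon\int N^*(\mathcal H_{x,1-g(x)},\varepsilon)\,d\mu(x).$$

We need a potential that contracts by a factor $\varepsilon/2$ on average under this recursion. We use $\prod_{j<J}Z_{\mathcal H}(2^jd)$, with $J\approx\log(1/\varepsilon)$. For a suitable $g$, the $J$ scales together contribute an average factor of at most $(J+1)2^{-J}$. The $j$-th scale adds only about $jd$ to the logarithm of the potential, and summing over $j$ gives $dJ^2/2$. Appendix B.3 has the details. ∎

### 3.3 Undefined mass and related covering bounds

We now interpolate between the two cases of Example 3.2. Define

$$\Lambda(\varepsilon,\beta):=\log\frac1\varepsilon+\frac12\log^2\Big(2+\frac\beta\varepsilon\Big).$$

**Theorem 3.5.** *With $\Lambda=\Lambda(\varepsilon,\beta)$, we have*

$$\log\mathcal N(d,\varepsilon,\beta)\le d\,\big(\Lambda+C\Lambda^{3/4}\big).$$

To first order, the cost of undefined labels is additive and depends only on $d$ and the ratio $\beta/\varepsilon$.

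*Proof (sketch).* We first cover the class by classifiers that may abstain on a small set. Call $x$ *balanced* if both $\mathcal H_{x,0}$ and $\mathcal H_{x,1}$ retain a noticeable share of $Z_{\mathcal H}$. If the balanced points have much larger mass than $\beta$, splitting at a random one gains more than the undefined labels lose. Otherwise, we abstain on them. A mistake at any other point then shrinks $Z_{\mathcal H}$ enough to pay for itself.

Three rounds of this argument leave a region of mass $\beta(\beta/\varepsilon)^{o(1)}$ when $\beta/\varepsilon$ is large. On that region we apply the fractional version of Theorem 3.4. Appendix B.4 has the details. ∎

## 4 Consequences

**Exact disambiguation.** Correcting the few errors left by a cover gives the following bound.

**Corollary 4.1.** *A partial class of VC dimension at most $d$ on $n\ge2d$ points has a disambiguation $G$ with*

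$$\log|G|\le\frac d2\log^2\!\Big(\frac{Cn}{d}\log\frac{2n}d\Big).$$

The leading coefficient is half of the one given by the argument of [1]. The coefficient $1/2$ was known for the clique versus independent set problem [16], which corresponds to $d=1$, by a result of Hajnal reported in [9].

**Real-valued classes.** Let $\mathcal F\subseteq[0,1]^X$ and $\gamma>0$. The dimension $\mathrm{fat}_\gamma(\mathcal F)$ is the largest $k$ for which there are points $x_1,\dots,x_k$ and levels $y_1,\dots,y_k$ such that each of the $2^k$ choices between $f(x_i)\ge y_i+\gamma$ and $f(x_i)\le y_i-\gamma$ is realized in $\mathcal F$.

Let $N_\gamma(\mathcal F,\varepsilon)$ be the smallest size of a set of real functions containing, for each $f\in\mathcal F$, some $g$ with

$$\int\big(|f-g|-\gamma\big)_+\,d\mu\le\varepsilon.$$

Such a set is in particular an $L_1(\mu)$ cover of radius $\gamma+\varepsilon$.

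**Corollary 4.2.** *Let $0<\gamma\le1/3$ and $\Lambda=\Lambda(\varepsilon,\gamma)$. If $\mathrm{fat}_\gamma(\mathcal F)\le d$, then*

$$\log N_\gamma(\mathcal F,\varepsilon)\le d\,(\Lambda+C\Lambda^{3/4}).$$

*If $\varepsilon$ is below a universal constant, some such $\mathcal F$ and $\mu$ satisfy $\log N_\gamma(\mathcal F,\varepsilon)\ge c\,d\Lambda$.*

Thus, for $0<\eta\le1$, the $L_1$ entropy at radius $(1+\eta)\gamma$ is

$$O\big(d\log(1/\gamma)+d\log^2(2/\eta)\big).$$

The bound $O(d\log(1/\gamma))$ of [10], which holds in $L_2$, is stated at a radius that is a large constant multiple of $\gamma$. In $L_1$, the corollary reaches every multiple above one. No bound holds at a radius below $\gamma$, because the cube $\{1/2\pm\gamma'\}^X$ has $\mathrm{fat}_\gamma=0$ whenever $\gamma'<\gamma$.

## 5 Tightness Analysis

Both terms of $\Lambda$ are necessary.

**Theorem 5.1.** *There is a universal $\varepsilon_0>0$ such that, for all $d$, all $\beta$ and all $\varepsilon\le\varepsilon_0$,*

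$$\log\mathcal N(d,\varepsilon,\beta)\ge d\,\max\Big\{c\,\Lambda(\varepsilon,\beta),\ \log\frac1\varepsilon-\log\log\frac1\varepsilon-3\Big\}.$$

**Comparison with the upper bound.** Theorems 3.5 and 5.1 give

$$\log\mathcal N(d,\varepsilon,\beta)=\Theta\Big(d\log\frac1\varepsilon+d\log^2\Big(2+\frac\beta\varepsilon\Big)\Big).$$

Covers of size $\varepsilon^{-O(d)}$ are therefore guaranteed exactly when $\beta\le\varepsilon\,2^{O(\sqrt{\log(1/\varepsilon)})}$. If $\beta\le\varepsilon\,2^{o(\sqrt{\log(1/\varepsilon)})}$, then $\mathcal N(d,\varepsilon,\beta)=\varepsilon^{-(1+o(1))d}$, which is Haussler's exponent.

**Relation to earlier lower bounds.** We claim no novelty for the squared logarithm at $\beta=1$. Lower bounds of this type appear in [3, 1, 2] and in work of Pabbaraju [12]. Appendix B.5 gives a short direct construction so that the characterization is self-contained. Its device of comparing the positions of first ones is an idea we recall from [12].

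## 6 Conclusion

We proved the covering bound asked for in [2], with asymptotically half the exponent. We also determined, up to universal factors, how the worst-case entropy of a partial class depends on its dimension, the accuracy and its undefined mass.

**Limitations & future work.** We do not determine the best coefficient of the squared logarithm. Our results place it between a positive constant and $1/2$. For total classes, Haussler's bound has a better lower-order term than Theorem 3.5. Finally, our covers are built from the shattering polynomial, and we make no claim that they can be computed efficiently.

# Appendix

Appendix A lists the standard facts that we use. Appendix B contains the proofs.

## A Additional technical background

**Fact A.1 (Perceptron [11]).** Let finitely many vectors $u_i$ in a Euclidean space have signs $y_i\in\{\pm1\}$. Suppose that $y_i\langle w,u_i\rangle\ge\delta>0$ for all $i$. Then some sum $v$ of at most $\|w\|^2\max_i\|u_i\|^2/\delta^2$ of the vectors $y_iu_i$, with repetitions allowed, satisfies $y_i\langle v,u_i\rangle>0$ for all $i$.

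**Fact A.2 (Shearer [4]).** Let $E$ be a subset of a finite product set. Let $E_i$ be its projections onto sets of coordinates that cover each coordinate exactly twice. Then $|E|^2\le\prod_i|E_i|$.

**Fact A.3 (Binomial tails).** A binomial variable is at least the integer part of its mean with probability at least $1/2$ [7]. By Hoeffding's inequality, $\mathbb P(\mathrm{Bin}(4r,1/2)<r)\le e^{-r/2}$.

## B Omitted proofs of the theoretical results

We will restrict and rescale measures, so in Appendices B.1 to B.4 we allow any measure with $\mu(X)\le1$. The definitions are unchanged. All classes in these four subsections have VC dimension at most $d$. The empty class has $N^*=0$ and $Z=0$.

### B.1 Warm-up: the shattering polynomial

For a nonempty class $\mathcal H$, a point $x$ and a scale $s$, define

$$r_b(x,s):=\frac{Z_{\mathcal H_{x,b}}(s)}{Z_{\mathcal H}(s)},\qquad\pi(x,s):=\frac1{Z_{\mathcal H}(s)}\sum_{\substack{S\not\ni x\\S\cup\{x\}\in\mathrm{sh}(\mathcal H)}}\ \prod_{y\in S}s\,\mu(y).$$

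Note that $r_b(x,s)>0$ exactly when $\mathcal H_{x,b}$ is nonempty.

**Lemma B.1.** *For $s\ge d$, the following hold.*

1. $1\le Z_{\mathcal H}(s)\le(es/d)^d$.
2. *The numbers $r_0,r_1,\pi$ lie in $[0,1]$, and $r_0+r_1\le1+\pi$.*
3. $\int\pi(x,s)\,d\mu(x)\le d/s$.

*Proof.* The empty set contributes $1$ to (5), and the sets of size $k$ contribute at most $s^k/k!$. The first item follows from

$$\sum_{k\le d}\frac{s^k}{k!}\le\Big(\frac sd\Big)^d\sum_{k\le d}\frac{d^k}{k!}\le\Big(\frac{es}d\Big)^d.$$

Every set counted in the numerator of $r_0$, $r_1$ or $\pi$ is shattered by $\mathcal H$, so these ratios are at most $1$. If $S$ is shattered by both $\mathcal H_{x,0}$ and $\mathcal H_{x,1}$, then $x\notin S$ and $\mathcal H$ shatters $S\cup\{x\}$. Inclusion–exclusion gives the second item.

For the third item, we exchange the order of summation:

$$s\,Z_{\mathcal H}(s)\int\pi(x,s)\,d\mu(x)=\sum_{S\in\mathrm{sh}(\mathcal H)}|S|\prod_{y\in S}s\,\mu(y)\le d\,Z_{\mathcal H}(s).\qquad∎$$

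We also use a rule for combining weightings. Let $\mathcal H_i\subseteq\mathcal H$ and $a_i\ge0$ satisfy $\sum_ia_i\mathbf 1[h\in\mathcal H_i]\ge1$ for every $h\in\mathcal H$. If $w_i$ is a fractional cover of $\mathcal H_i$, then $\sum_ia_iw_i$ is a fractional cover of $\mathcal H$. Therefore

$$N^*(\mathcal H,\varepsilon)\le\sum_ia_iN^*(\mathcal H_i,\varepsilon).\tag{6}$$

### B.2 From fractional covers to covers

The next lemma combines double sampling [15] with the Perceptron bound.

**Lemma B.2.** *Let $\mathcal H$ be nonempty, with undefined mass at most $\beta$ and $N^*(\mathcal H,\varepsilon)\le M$. With $R:=2+\beta/\varepsilon$, we have*

$$N(\mathcal H,2\varepsilon)\le C\,MR^2\log(MR).$$

*Proof.* Normalizing an optimal weighting gives a distribution $\nu$ on classifiers such that $\nu\{g:\mathrm{err}(g,h)\le\varepsilon\}\ge1/M$ for all $h\in\mathcal H$. Let $\ell$ be a positive integer, to be chosen later. Put

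$$m:=\lceil M\ell\rceil,\qquad k:=\lceil48R^2\rceil,\qquad\rho:=R\varepsilon=\beta+2\varepsilon.$$

Draw $g_1,\dots,g_{2m}$ independently from $\nu$. Let $\mathcal A$ be the event that $g_1,\dots,g_m$ do not form a $2\varepsilon$-cover.

*A small family of index sets.* For a pivot $j\in[2m]$, let $D_i:=\{x:g_i(x)\ne g_j(x)\}$ and

$$u_i:=\big(\mathbf 1_{D_i}/\sqrt\rho,\ \mu(D_i)/\rho,\ 1\big)\in L_2(\mu)\oplus\mathbb R^2.$$

Let $\mathcal I$ consist of the sets

$$\{i\in[2m]:\mu(D_i)\le\rho,\ \langle v,u_i\rangle>0\},$$

where $j$ is any pivot and $v$ is any sum of at most $k$ of the vectors $\pm u_i$, with repetitions allowed. Then $|\mathcal I|\le2m(4m+1)^k$. Permuting the sample permutes the members of $\mathcal I$ accordingly.

*An uncovered concept gives a member of $\mathcal I$.* On $\mathcal A$, choose $h$, as a function of $g_1,\dots,g_m$, with $\mathrm{err}(g_i,h)>2\varepsilon$ for all $i\le m$. By Fact A.3, the set $I:=\{i>m:\mathrm{err}(g_i,h)\le\varepsilon\}$ has at least $\ell$ elements with conditional probability at least $1/2$. Suppose that it does, and take a pivot $j\in I$. Every $i\in I$ then has $\mu(D_i)\le\beta+2\varepsilon=\rho$.

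Let $\phi:=\mathbf 1[h=\star]+2\cdot\mathbf 1[h=1-g_j]$. We have $\|\phi\|^2\le\beta+4\varepsilon\le2\rho$. Checking the three possible values of $h$ on $D_i$ gives

$$\mathrm{err}(g_i,h)=\mathrm{err}(g_j,h)+\mu(D_i)-\langle\phi,\mathbf 1_{D_i}\rangle.$$

Consequently, the vector

$$w:=\Big(\phi/\sqrt\rho,\ -1,\ \big(\tfrac32\varepsilon-\mathrm{err}(g_j,h)\big)/\rho\Big)$$

satisfies $\|w\|^2\le4$ and $\langle w,u_i\rangle=(\frac32\varepsilon-\mathrm{err}(g_i,h))/\rho$. This inner product is at least $1/(2R)$ on $I$ and at most $-1/(2R)$ on $[m]$. Moreover, $\|u_i\|^2\le3$ whenever $\mu(D_i)\le\rho$.

Apply Fact A.1 to the indices $i\in I\cup[m]$ with $\mu(D_i)\le\rho$. It yields a member of $\mathcal I$ that contains $I$ and avoids $[m]$.

*Symmetrization.* The law of the sample is invariant under permutations. A uniformly random permutation sends a fixed set of at least $\ell$ indices into the second half with probability at most $2^{-\ell}$. Hence

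$$\mathbb P(\mathcal A)\le2\cdot2m(4m+1)^k2^{-\ell}\le(4m+1)^{k+1}2^{-\ell}.$$

This is less than $1$ for $\ell=\lceil C'R^2\log(MR)\rceil$, with $C'$ a large universal constant. So a $2\varepsilon$-cover of size $m$ exists. ∎

### B.3 Proof of Theorem 3.4

**Proposition B.3.** *Let $0<\varepsilon\le1$ and $a:=\log(2/\varepsilon)$. Every nonempty class satisfies*

$$\log N^*(\mathcal H,\varepsilon)\le\frac d2\,(a+\log a+6)^2.$$

*Proof.* Let $J:=\lceil a+\log a\rceil+3$. Since $a\ge1$, we have $J+1\le7a$ and $2^J\ge8a\,2^a$. Thus

$$(J+1)\,2^{-J}\le\varepsilon/2.\tag{7}$$

Define $W(\mathcal H):=\prod_{j=0}^{J-1}Z_{\mathcal H}(2^jd)$. We prove that $N^*(\mathcal H,\varepsilon)\le2W(\mathcal H)$ by induction on $|\mathcal H|$. Both sides vanish for the empty class.

Let $\mathcal H$ be nonempty. For each $x$, let $g(x)$ be a label $b$ that maximizes $W(\mathcal H_{x,b})$, and write $\mathcal H_x:=\mathcal H_{x,1-g(x)}$. This is a proper subclass of $\mathcal H$. Otherwise $\mathcal H_{x,g(x)}$ would be empty and would have a strictly smaller potential.

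Write $\pi_j:=\pi(x,2^jd)$. The smaller of two nonnegative numbers is at most their geometric mean. By the inequality of arithmetic and geometric means and Lemma B.1,

$$\frac{W(\mathcal H_x)}{W(\mathcal H)}\le\prod_{j<J}\sqrt{r_0(x,2^jd)\,r_1(x,2^jd)}\le2^{-J}\prod_{j<J}(1+\pi_j).$$

Since each $\pi_i$ is at most $1$, telescoping gives

$$\prod_{j<J}(1+\pi_j)=1+\sum_{j<J}\pi_j\prod_{i<j}(1+\pi_i)\le1+\sum_{j<J}2^j\pi_j.$$

Lemma B.1 also gives $\int\pi_j\,d\mu\le2^{-j}$. Together with (7), this shows that

$$\int W(\mathcal H_x)\,d\mu(x)\le(J+1)\,2^{-J}\,W(\mathcal H)\le\frac\varepsilon2\,W(\mathcal H).$$

Now apply (6). Give coefficient $1$ to the subclass $\{h:\mathrm{err}(g,h)\le\varepsilon\}$, which is covered by $g$ alone, and coefficient $\mu(x)/\varepsilon$ to each $\mathcal H_x$. The induction hypothesis yields

$$N^*(\mathcal H,\varepsilon)\le1+\frac2\varepsilon\int W(\mathcal H_x)\,d\mu(x)\le1+W(\mathcal H)\le2W(\mathcal H).$$

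Finally, the first item of Lemma B.1 gives

$$\log(2W(\mathcal H))\le1+d\sum_{j<J}(j+\log e)\le\frac d2(J+2)^2,$$

and $J+2\le a+\log a+6$. ∎

*Proof of Theorem 3.4.* Let $a:=\log(4/\varepsilon)$. Apply Proposition B.3 at accuracy $\varepsilon/2$, and then Lemma B.2 with $\beta=1$. We obtain

$$\log N(\mathcal H,\varepsilon)\le\frac d2(a+\log a+6)^2+C(a+\log d).$$

The last term is $O(da)$, so it is absorbed by increasing the constant inside the square. This proves the first claim.

For the second claim, let $t:=\log(1/\varepsilon)\ge1$. For fixed $\kappa>1/2$, the difference

$$\tfrac12\big(t+\log(t+1)+C\big)^2-\kappa t^2$$

is bounded above on $[1,\infty)$. It is therefore at most $\kappa t\log C_\kappa$ for a suitable $C_\kappa$. ∎

### B.4 Proof of Theorem 3.5

We use an intermediate notion in the spirit of the container method [8]. A *$u$-container* is a map $\psi:X\to\{0,1,\star\}$ with $\mu\{\psi=\star\}\le u$. Its error on $h$ is the measure of the set where $\psi$ and $h$ are both defined and differ. Let $N_u^*(\mathcal H,\varepsilon)$ be the least mass of a weighting of $u$-containers that satisfies (4). Inequality (6) holds for $N_u^*$ with the same proof.

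**Lemma B.4.** *Let $0<\varepsilon\le\beta\le1$ and $\eta>0$. Put*

$$K:=\frac\beta\varepsilon,\qquad u:=\frac{5\beta\,(4K)^{1/\eta}}{\min(\eta,1)}.$$

*If $\mathcal H$ has undefined mass at most $\beta$, then*

$$N_u^*(\mathcal H,\varepsilon)\le3\,Z_{\mathcal H}(d/\beta)^{1+\eta}\le3\,(e/\beta)^{(1+\eta)d}.$$

*Proof.* The second inequality follows from Lemma B.1. We prove the first by induction on $|\mathcal H|$. It is trivial for the empty class.

Let $\mathcal H$ be nonempty, and set

$$s:=d/\beta,\qquad Z:=Z_{\mathcal H}(s),\qquad\theta:=(4K)^{-1/\eta},\qquad\eta':=\min(\eta,1).$$

Let $p(x)\le q(x)$ be the two numbers $r_0(x,s)$ and $r_1(x,s)$, and let $g(x)$ be a label attaining $q(x)$. Write $\pi=\pi(\cdot,s)$. Lemma B.1 gives

$$q\le1,\qquad p+q\le1+\pi,\qquad\int\pi\,d\mu\le\beta.\tag{8}$$

Define $U:=\{p>\theta\}$ and $D:=\{0<p\le\theta\}$. At each point of $U\cup D$, both subclasses $\mathcal H_{x,b}$ are nonempty. Both are therefore proper, and the induction hypothesis applies to them.

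*Case 1: $\mu(U)>u$.* Each concept is defined on a part of $U$ of measure at least $\mu(U)-\beta>0$. Apply (6) with coefficient $\mu(x)/(\mu(U)-\beta)$ on both subclasses at each $x\in U$. This gives

$$N_u^*(\mathcal H,\varepsilon)\le\frac{3Z^{1+\eta}}{\mu(U)-\beta}\int_U\big(p^{1+\eta}+q^{1+\eta}\big)\,d\mu.$$

By concavity, $p^\eta\le p^{\eta'}\le1-\eta'(1-p)$. By (8), $1-p\ge(1-\pi)/2$. Hence, on $U$,

$$p^{1+\eta}+q^{1+\eta}\le p+q-\frac{\eta'p(1-\pi)}2\le1-\frac{\eta'\theta}2+\frac32\pi.$$

Since $\eta'\theta u=5\beta$, the integral is at most $\mu(U)-\frac52\beta+\frac32\beta=\mu(U)-\beta$. This proves the claim in this case.

*Case 2: $\mu(U)\le u$.* Let $\psi$ equal $\star$ on $U$ and $g$ elsewhere. It is a $u$-container. Its disagreements with members of $\mathcal H$ all lie in $D$, because $\mathcal H_{x,1-g(x)}$ is empty when $p(x)=0$.

If $\psi$ has error above $\varepsilon$ on $h$, then

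$$\int_D\big(\mathbf 1[h=g]+4K\,\mathbf 1[h=1-g]\big)\,d\mu\ge\mu(D)-\beta+(4K-1)\varepsilon\ge\mu(D)+2\beta.$$

All other concepts are covered by $\psi$. Thus (6) gives

$$N_u^*(\mathcal H,\varepsilon)\le1+\frac{3Z^{1+\eta}}{\mu(D)+2\beta}\int_D\big(q^{1+\eta}+4Kp^{1+\eta}\big)\,d\mu.$$

On $D$ we have $4Kp^\eta\le1$, so the integrand is at most $q+p$. By (8), the integral is at most $\mu(D)+\beta$. Therefore

$$N_u^*(\mathcal H,\varepsilon)\le3Z^{1+\eta}+1-\frac{3\beta Z^{1+\eta}}{\mu(D)+2\beta}.$$

Every point of $D$ is a shattered singleton, so $\mu(D)\le Z/s\le\beta Z$. Since $Z\ge1$, the last fraction is at least $1$. This completes the induction. ∎

*Proof of Theorem 3.5.* Let $F(\delta,b)$ be the supremum of $\log N^*(\mathcal H,\delta)$ over all measures of mass at most $1$ and all nonempty classes of VC dimension at most $d$ and undefined mass at most $b$. Put

$$\beta_0:=\max(\beta,\varepsilon),\qquad K:=8\beta_0/\varepsilon,\qquad L:=\log(4K),\qquad F_j(b):=F(jb/K,\,b).$$

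Then $F_4(\beta_0)=F(\varepsilon/2,\beta_0)$. Also $5\le L\le\log(2+\beta/\varepsilon)+5$, so $L=O(\sqrt\Lambda)$.

*A recursion.* Fix $b\in(0,1]$ and $\eta>0$. Apply Lemma B.4 with accuracy $b/K$ and undefined mass $b$. For each container $\psi$, restrict $\mu$ to $\{\psi=\star\}$ and divide it by $u$. The new measure has mass at most $1$. Under it, the undefined mass of $\mathcal H$ is at most

$$b_\eta:=\frac bu=\frac{\min(\eta,1)}5\,2^{-L/\eta}.$$

Take an optimal fractional cover of $\mathcal H$ for this measure, at accuracy $jb_\eta/K$. Use its classifiers to fill in $\psi$, and multiply the two weights. Under $\mu$, the errors add up to at most $b/K+u\cdot jb_\eta/K=(j+1)b/K$. Hence

$$F_{j+1}(b)\le2+(1+\eta)\,d\log(e/b)+F_j(b_\eta).\tag{9}$$

*Three applications.* We use (9) with $\eta=\Lambda^{-1/4}$, then $\eta=1$, then $\eta=\sqrt L$. Call the resulting values $\beta_1,\beta_2,\beta_3$. They satisfy

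$$\log(e/\beta_1)=O(\Lambda^{3/4}),\qquad\beta_2=2^{-L}/5,\qquad\beta_3=2^{-\sqrt L}/5.$$

We obtain

$$\begin{aligned}
F_4(\beta_0)&\le d\log(1/\varepsilon)+O(d\Lambda^{3/4})+F_3(\beta_1),\\
F_3(\beta_1)&\le O(d\Lambda^{3/4})+F_2(\beta_2),\\
F_2(\beta_2)&\le O(dL^{3/2})+F_1(\beta_3).
\end{aligned}$$

Proposition B.3 at accuracy $\beta_3/K$ gives

$$F_1(\beta_3)\le\frac d2\big(L+O(\sqrt L)\big)^2\le\frac d2\log^2\Big(2+\frac\beta\varepsilon\Big)+O(dL^{3/2}).$$

Since $L^{3/2}=O(\Lambda^{3/4})$, these bounds add up to $F(\varepsilon/2,\beta_0)\le d\Lambda+O(d\Lambda^{3/4})$. Rounding with Lemma B.2 adds $O(L+\log d+\log\Lambda)$ to the logarithm, which is also $O(d\Lambda^{3/4})$. ∎

### B.5 Proof of Theorem 5.1

We first reduce the problem to dimension one.

**Lemma B.5.** *Let $(h_z)_z$ be a finite family of partial concepts on $n$ points, with VC dimension at most $1$. Suppose that each classifier extends $h_z$ for at most a fraction $\rho$ of the indices $z$. Let $\mathcal H$ be the product of $d$ copies of the family on disjoint domains, with the uniform measure. Then $\mathcal H$ has VC dimension at most $d$, and*

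$$\log N(\mathcal H,\varepsilon)\ge d\big((1-\varepsilon n)\log(1/\rho)-1\big).$$

*Proof.* A shattered set has at most one point in each copy. Choose the $d$ indices independently and uniformly. A classifier with error at most $\varepsilon$ makes at most $\varepsilon nd$ mistakes, so it is exact on at least $(1-\varepsilon n)d$ copies. For a fixed classifier, this has probability at most $2^d\rho^{(1-\varepsilon n)d}$. A union bound over a cover gives the claim. ∎

**Lemma B.6.** *For every integer $r\ge1$, there is a family as in Lemma B.5 with $n\le2^{9r}$ and $\rho\le2^{-r^2/3}$.*

*Proof.* Consider the complete graph on $r+1$ vertices. An index $z$ assigns a string $z_e\in\mathbb F_2^{4r}$ to each edge $e$.

A point $x$ consists of a vertex $i$ and nonempty binary strings $(w_e)_{e\ni i}$ of total length at most $4r$. These strings are determined by their concatenation and their end positions. So there are at most $(r+1)4^{4r}\le2^{9r}$ points. We define the labels as follows.

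- $h_z(x)=0$ if every $w_e$ is a prefix of $z_e$.
- $h_z(x)=1$ if every $w_e$ becomes a prefix of $z_e$ when its last bit is flipped.
- $h_z(x)=\star$ otherwise.

*Dimension.* Take two points $x,x'$, with strings $w,w'$. Some edge $e$ contains both of their vertices. By symmetry, assume that $t:=|w_e|\le|w'_e|$. If $h_z$ is defined at both points, comparing the $t$-th bits gives, modulo $2$,

$$w_e[t]+w'_e[t]=\begin{cases}h_z(x)&\text{if }t<|w'_e|,\\h_z(x)+h_z(x')&\text{if }t=|w'_e|.\end{cases}$$

The left side does not depend on $z$, so the pair is not shattered.

*Extensions.* Fix a classifier $g$, and let $E$ be the set of indices $z$ such that $g$ extends $h_z$. Let $E_i$ be the projection of $E$ onto the edges at vertex $i$. It is a subset of the group $\Gamma:=(\mathbb F_2^{4r})^r$.

Call an element of $\Gamma$ *early* if its $r$ strings are nonzero and the positions of their first ones sum to at most $4r$. No two elements of $E_i$ have an early difference. Indeed, suppose that $z,z'\in E$ project to such a pair. For each $e\ni i$, cut $z_e$ just after its first disagreement with $z'_e$. The resulting point has label $0$ under $h_z$ and label $1$ under $h_{z'}$, so $g$ cannot extend both.

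A uniform element of $\Gamma$ is early with the probability that $r$ independent geometric variables of mean $2$ sum to at most $4r$. By Fact A.3, the fraction of elements that are not early is

$$\mathbb P(\mathrm{Bin}(4r,1/2)<r)\le e^{-r/2}.$$

A maximal set $Q\subseteq\Gamma$ with pairwise early differences therefore has at least $e^{r/2}$ elements. Each translate of $Q$ meets $E_i$ at most once. Averaging over translates gives $|E_i|/|\Gamma|\le e^{-r/2}$.

Each edge has two endpoints, so Fact A.2 shows that $E$ has density at most $e^{-r(r+1)/4}\le2^{-r^2/3}$. ∎

*Proof of Theorem 5.1.* Let $t:=\log(1/\varepsilon)$ and $n:=\lfloor1/(\varepsilon t)\rfloor$. The indicators of the singletons of an $n$-point set form a total class of VC dimension at most $1$, with $\rho=1/n$. We have $\varepsilon n\log n\le1$ and $\log n\ge t-\log t-1$. Lemma B.5 gives

$$\log\mathcal N(d,\varepsilon,\beta)\ge\log\mathcal N(d,\varepsilon,0)\ge d\,(t-\log t-3).$$

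For small $\varepsilon_0$, this is at least $dt/2$. It proves the theorem when $\beta/\varepsilon$ is below any fixed universal constant.

Otherwise, let $r:=\lfloor\frac19\log(\beta/(2\varepsilon))\rfloor$, and take the product class built from Lemma B.6. Scale its measure to have mass $\beta$. Place the remaining mass on a new point that every concept labels $0$. The resulting class has VC dimension at most $d$ and undefined mass at most $\beta$.

An $\varepsilon$-cover of this class gives an $(\varepsilon/\beta)$-cover of the product class. Since $2^{9r}\varepsilon/\beta\le1/2$, Lemma B.5 yields

$$\log\mathcal N(d,\varepsilon,\beta)\ge d\,(r^2/6-1)\ge c\,d\log^2(2+\beta/\varepsilon).$$

The larger of the two lower bounds is at least $c\,d\Lambda$. ∎

### B.6 Proofs of the corollaries

*Proof of Corollary 4.1.* Apply Theorem 3.4 with the uniform measure and $\varepsilon=d/n$. Then add every classifier that differs from a member of the cover in at most $d$ places. The result is a disambiguation. Its size grows by a factor of at most $(en/d)^d$, which is absorbed by increasing $C$. ∎

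*Proof of Corollary 4.2.* For the upper bound, let $n:=\lceil1/\varepsilon\rceil$ and $Y:=\{(j-\frac12)/n:j\in[n]\}$. Equip $X\times Y$ with the product of $\mu$ and the uniform measure. Let $h_f$ be the partial concept of Example 3.3 on this space.

Two points with the same first coordinate cannot be shattered. So the class $\{h_f:f\in\mathcal F\}$ has VC dimension at most $\mathrm{fat}_\gamma(\mathcal F)\le d$. Its undefined mass is at most $\min(1,2\gamma+\varepsilon)$. By Theorem 3.5, it has an $(\varepsilon/2)$-cover whose logarithmic size is at most $d(\Lambda+C\Lambda^{3/4})$.

For $g$ in this cover, put $\hat g(x):=\frac1n\sum_{y\in Y}g(x,y)$. Let $e(x)$ be the fraction of $y\in Y$ with $h_f(x,y)=1-g(x,y)$. At least $n(f(x)-\gamma)-\frac12$ grid points have label $1$, and at least $n(1-f(x)-\gamma)-\frac12$ have label $0$. Hence

$$\big(|f(x)-\hat g(x)|-\gamma\big)_+\le e(x)+\frac1{2n}.$$

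If $g$ covers $h_f$, the integral of the right side is at most $\varepsilon$.

For the lower bound, we turn a real-valued cover into a binary one by thresholding at $1/2$. First take a total binary class, viewed as a class of real functions. Its $\mathrm{fat}_\gamma$ dimension is at most its VC dimension. Each mistake after thresholding costs at least $1/2-\gamma\ge1/6$. So the worst-case value of $N_\gamma$ is at least $\mathcal N(d,6\varepsilon,0)$.

Next take a partial class, and replace the labels $0,\star,1$ by the values $\frac12-\frac32\gamma,\ \frac12,\ \frac12+\frac32\gamma$. Only the two extreme values differ by at least $2\gamma$, so $\mathrm{fat}_\gamma$ is again at most the VC dimension. Each mistake after thresholding costs at least $\gamma/2$. So the worst-case value of $N_\gamma$ is also at least $\mathcal N(d,2\varepsilon/\gamma,1)$.

By Theorem 5.1, the first class gives a lower bound of $c\,d\log(1/\varepsilon)$. The second gives $c\,d\log^2(2+\gamma/\varepsilon)$ whenever $2\varepsilon/\gamma\le\varepsilon_0$. In the remaining case, $\log^2(2+\gamma/\varepsilon)$ is bounded by a universal constant, and the first bound suffices. ∎
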